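\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Norm Retrieval by Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how densely the modulus of a function with spectrum in a bounded set $\Omega\subset\RR^d$ must be sampled, on a separated set, to determine its $L^2$ norm stably. The critical density is at least $|\Omega|$, with equality if and only if $L^2(\Omega)$ has an orthogonal basis of exponentials. For compact $\Omega$ it is at most $4|\Omega|$ in every dimension, although linear formulas for the norm, with bounded weights, can require an arbitrarily larger density. The constant $4$ is sharp on the line: every ratio in $[1,4)$ occurs for a finite union of intervals.
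\end{abstract}
\maketitle

\section{Introduction}

A diffraction experiment records the modulus of the Fourier transform of an object and loses its phase. Balan, Casazza and Edidin~\cite{BCE} placed this kind of measurement in the setting of Hilbert space frames, and showed that about $4N$ generic intensities determine every vector of $\CC^N$ up to a unimodular factor. In infinite dimensions, such \textit{phase retrieval} by a frame is never uniformly stable~\cite{CCD}.

\textit{Norm retrieval}, introduced in~\cite{BCCJW}, asks only for the norm of the signal. Its finite dimensional theory was developed by Hasankhani Fard~\cite{HF} and by Casazza, Ghoreishi, Jose and Tremain~\cite{CGJT}; see~\cite{TH} for recent work. Three facts proved or discussed in~\cite{CGJT} are our starting point. Norm retrieval in $\RR^N$ needs at least $N$ vectors. If it is done by exactly $N$ vectors, then they are orthogonal. Finally, it holds whenever the identity is a linear combination of the measured projections, but it can also hold when there is no such linear formula.

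When the vectors may be chosen freely, an orthonormal basis is the best choice. With Fourier measurements the vectors must be exponentials on the support $\Omega\subset\RR^d$ of the object, and an orthogonal basis of exponentials need not exist. The sets for which it does exist are the \textit{spectral} sets of Fuglede~\cite{Fu}. We ask what norm retrieval costs on a general set. Let $\nu(\Omega)$ be the infimum of the densities of the separated sets of frequencies which do norm retrieval in the complex space $L^2(\Omega)$ stably, meaning with some modulus of continuity. We prove that every compact $\Omega$ of positive measure satisfies
\[ |\Omega|\le \nu(\Omega)\le 4|\Omega|. \]
Equality holds on the left exactly when $\Omega$ is spectral. On the line, $\nu(\Omega)/|\Omega|$ takes every value in $[1,4)$. The upper bound is a nonlinear phenomenon. No bound of the form $C|\Omega|$ holds for linear formulas with bounded weights, and for a ball every lattice is worse by a factor exponential in $d$.

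The inequality on the left is Landau's density theorem~\cite{La}; our contribution there is the case of equality. Frames of exponentials with density arbitrarily close to $|\Omega|$ always exist (see~\cite{BV}), and those of density exactly $|\Omega|$ are characterized in~\cite{EV}. The recent preprints~\cite{LP,Red} study the trade-off between density and frame bounds, and~\cite{Red} studies the extra density needed by tight frames, weighted or not, on nonspectral sets. These are the works closest to our classification, and we claim no novelty for its special case of tight frames. The difficulty here is that the norm may be an arbitrary nonlinear function of the data, with no control on the frame bounds.

Concerning the upper bound, Millane~\cite{Mi} argued that the Fourier phase problem is overdetermined in three or more dimensions, so that typical objects can be found from fewer samples than the Nyquist rate of the intensity. A rate of four times Nyquist appears in~\cite{YPB} for one-dimensional signals measured through several modulated channels. Our bound uses point samples only, and it holds for all signals with a H\"older estimate.

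Section~\ref{s:prelim} collects notation and the results we quote. Section~\ref{s:begin} contains the definitions, first examples and the statement of the main theorem. The upper bound is proved in Section~\ref{s:upper} and its sharpness in Section~\ref{s:exact}. Section~\ref{s:class} classifies the sets with $\nu(\Omega)=|\Omega|$.

\section{Preliminaries}\label{s:prelim}

We write $e_a(x)=e^{2\pi i a\cdot x}$, and $B_R$ for the open ball of radius $R$ about the origin. The \textbf{spectrum} of a function is the support of its distributional Fourier transform. Functions with compact spectrum are taken to be continuous. Throughout, $\Omega\subset\RR^d$ is bounded and measurable, with measure $|\Omega|>0$.

\begin{definition}
The \textbf{Paley--Wiener space} $PW_\Omega$ consists of the complex-valued $f\in L^2(\RR^d)$ with $\widehat f=0$ almost everywhere outside $\Omega$. For compact $\Omega$, the \textbf{Bernstein space} $\BB_\Omega$ consists of the bounded functions with spectrum in $\Omega$.
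\end{definition}

Let $K(x)=K_\Omega(x)=\int_\Omega e_\omega(x)\,d\omega$. Then $K$ is continuous, tends to zero at infinity, and satisfies $K(0)=\|K\|^2=|\Omega|$. For $f\in PW_\Omega$,
\[ f(\lambda)=\langle f,K(\cdot-\lambda)\rangle=\langle \widehat f,e_{-\lambda}\rangle_{L^2(\Omega)}. \]
So sampling in $PW_\Omega$ is the same as measuring with exponentials in $L^2(\Omega)$. We use the following terms.
\begin{itemize}
\item $\Lambda\subset\RR^d$ is \textbf{$s$-separated} if its points have mutual distances at least $s$, and \textbf{separated} if this holds for some $s>0$.
\item The \textbf{upper} and \textbf{lower densities} $D^+(\Lambda)$ and $D^-(\Lambda)$ are the upper and lower limits of $\#(\Lambda\cap Q)/|Q|$ as $|Q|\to\infty$, over all axis-parallel cubes $Q$.
\item $\Omega$ is \textbf{spectral} if $\{K(\cdot-\lambda)\}_{\lambda\in\Lambda}$ is an orthogonal basis of $PW_\Omega$ for some $\Lambda$.
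\end{itemize}

If $\Lambda$ is $s$-separated and $f$ has spectrum in $B_\sigma$, the Plancherel--P\'olya inequality gives $\|f\|_{\ell^p(\Lambda)}\le C(d,s,\sigma)\|f\|_p$ for $p=1,2$. Bernstein's inequality gives $\|\partial^\alpha f\|_\infty\le(2\pi\sigma)^{|\alpha|}\|f\|_\infty$. We also need three classical theorems.

\begin{theorem}[Beurling, Kahane; see~\cite{OU}]\label{T:interp}
If $\Lambda\subset\RR$ is separated and $D^+(\Lambda)<2s$, then restriction maps $PW_{[-s,s]}$ onto $\ell^2(\Lambda)$.
\end{theorem}

\begin{theorem}[Warren~\cite{Wa}]\label{T:warren}
Given $m\ge s$ real polynomials of degree at most $k$ in $s$ real variables, at most $(4ekm/s)^s$ sign patterns occur at the points where none of them vanishes.
\end{theorem}

\begin{theorem}[Lov\'asz Local Lemma; see~\cite{AS}]\label{T:lll}
Consider finitely many events $\mathcal E$, each determined by some of a family of independent random variables. Suppose there are numbers $x(\mathcal E)\in(0,1)$ with $\mathbb P(\mathcal E)\le x(\mathcal E)\prod(1-x(\mathcal E'))$, where the product is over the other events sharing a variable with $\mathcal E$. Then with positive probability none of the events occurs.
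\end{theorem}

\section{Beginnings of Norm Retrieval by Exponentials}\label{s:begin}

\begin{definition}\label{D:nr}
A separated set $\Lambda$ does \textbf{norm retrieval} for $\Omega$ if $\|f\|=\|g\|$ whenever $f,g\in PW_\Omega$ and $|f|=|g|$ on $\Lambda$. It does \textbf{stable norm retrieval} if for every $\varepsilon>0$ there is $\delta>0$ such that, for $f,g$ in the unit ball of $PW_\Omega$,
\[ \big\||f|-|g|\big\|_{\ell^2(\Lambda)}\le\delta\quad\text{implies}\quad\big|\|f\|^2-\|g\|^2\big|\le\varepsilon. \]
The \textbf{critical density} $\nu(\Omega)$ is the infimum of $D^+(\Lambda)$ over the separated sets doing stable norm retrieval for $\Omega$.
\end{definition}

For finite frames the two notions agree, by compactness. Neither the separation constant nor the dependence of $\delta$ on $\varepsilon$ is fixed in the infimum.

\begin{proposition}\label{P:tight}
If $\{K(\cdot-\lambda)\}_{\lambda\in\Lambda}$ is a tight frame and $\Lambda$ is separated, then $\Lambda$ does stable norm retrieval. If $\Omega$ is spectral, then $\nu(\Omega)\le|\Omega|$.
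\end{proposition}

\begin{proof}
For a tight frame, $\|f\|$ is a constant multiple of $\|f\|_{\ell^2(\Lambda)}$, and the triangle inequality applies. If the frame is an orthogonal basis, then $\Lambda$ is separated because $K\neq0$ near the origin, and $\sum_\lambda|K(x-\lambda)|^2=|\Omega|^2$. Integrating over $Q+B_R$ gives
\[ \#(\Lambda\cap Q)\int_{B_R}|K|^2\le|\Omega|^2\,|Q+B_R|. \]
Let $|Q|\to\infty$ and then $R\to\infty$ to get $D^+(\Lambda)\le|\Omega|$.
\end{proof}

More generally, $\Lambda$ does norm retrieval if there are bounded real weights, of either sign, with
\begin{equation}\label{E:linear}
\|f\|^2=\sum_{\lambda\in\Lambda}c_\lambda|f(\lambda)|^2,\qquad f\in PW_\Omega.
\end{equation}
This is the analogue of~\cite[Proposition 4.8]{CGJT}. To see how expensive such a formula can be, we need a lemma.

\begin{lemma}\label{L:quad}
Let $\Lambda\subset\RR$ be separated and $(c_\lambda)$ bounded. Suppose that
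\begin{equation}\label{E:quad}
\int h=\sum_{\lambda\in\Lambda}c_\lambda h(\lambda)
\end{equation}
for all $h\in L^1$ with spectrum in $(-L,L)$. Then $D^+(\Lambda)\ge L$.
\end{lemma}

\begin{proof}
Otherwise choose $D^+(\Lambda)<2s<L$. Theorem~\ref{T:interp}, applied to $\Lambda$ with one point added, gives a nonzero $f\in PW_{[-s,s]}$ vanishing on $\Lambda$. Then $h=|f|^2$ contradicts~\eqref{E:quad}.
\end{proof}

\begin{example}\label{X:linear}
For each positive integer $L$ there is a finite union of intervals $\Omega$, with $|\Omega|<2$, for which~\eqref{E:linear} forces $D^+(\Lambda)\ge L$.
\end{example}

\begin{proof}
Let $\Omega$ be the union of $(0,1)$ and the intervals $(\frac j2-\frac1{4L},\frac j2)$ for $1\le j\le 2L$. Then $\Omega-\Omega=(-L,L)$. Let $f\in L^1$ have spectrum in $\Omega$, let $b\in\Omega$, and let $p$ be a Schwartz function with compact spectrum and $p(0)=1$. Polarize~\eqref{E:linear}, apply it to $f$ and $p(\varepsilon x)e_b(x)$, and let $\varepsilon\to0$. This gives~\eqref{E:quad} for $h=fe_{-b}$. A smooth partition of unity on the Fourier side now gives the hypothesis of Lemma~\ref{L:quad}.
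\end{proof}

The rest of the paper proves the following theorem. Its second part gives $\nu(\Omega)\le8$ for all the sets in Example~\ref{X:linear}.

\begin{theorem}\label{T:main}
Let $\Omega\subset\RR^d$ be bounded and measurable with $|\Omega|>0$.
\begin{enumerate}
\item $\nu(\Omega)\ge|\Omega|$, with equality if and only if $\Omega$ is spectral.
\item If $\Omega$ is compact, then $\nu(\Omega)\le4|\Omega|$.
\item For each $r\in[1,4)$ there is a finite union of compact intervals $\Omega\subset\RR$ with $\nu(\Omega)=r|\Omega|$.
\end{enumerate}
\end{theorem}

\section{Intensity Retrieval and Norm Retrieval}\label{s:upper}

In this section we recover the whole intensity $|f|^2$ from its samples. The spectrum of $|f|^2$ can fill $\Omega-\Omega$, which may be far larger than $\Omega$, but the intensities form a thin subset of the functions with that spectrum. As with the universal sampling sets of Olevskii and Ulanovskii (see~\cite{OU}), one set $\Lambda$ will serve for all $\Omega$.

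\begin{theorem}\label{T:upper}
For every $d$ there is a set $\Lambda=\{\lambda_n\}_{n\in\ZZ^d}$, with $\lambda_n\in n+[0,\frac12]^d$, which has the following property. For every compact $\Omega$ with $|\Omega|<\frac14$ there are $C>0$ and $\theta\in(0,1)$ such that, for all $f,g\in PW_\Omega$, the function $h=|f|^2-|g|^2$ satisfies
\begin{equation}\label{E:holder}
\int_{\RR^d}|h|\le C\Big(\sum_{\lambda\in\Lambda}|h(\lambda)|\Big)^{\theta}\big(\|f\|^2+\|g\|^2\big)^{1-\theta}.
\end{equation}
\end{theorem}

For a positive integer $R$, the cube $Q_R=[-R,R]^d$ is a union of $M=(2R)^d$ \textit{cells} $n+[0,1]^d$. For now we fix a compact $\Omega$ and $\rho>0$ with $4|\Omega|<1-2\rho$. Constants may depend on $d,\Omega,\rho$, but never on $R$ or on the functions involved.

\begin{lemma}\label{L:approx}
There is $c\in(0,1)$ such that for every large $R$ there are $\ell\in[2R,4R]$ and a nonempty set
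\[ F_R\subset\ell^{-1}\ZZ^d\cap(\Omega+B_1),\qquad 4\,\#F_R\le(1-2\rho)M, \]
with the following property. If $f\in\BB_\Omega$ and $\|f\|_\infty\le1$, then some trigonometric polynomial $\tilde f$ with frequencies in $F_R$ satisfies $\|\tilde f\|_\infty\le2$ and $|f-\tilde f|\le e^{-cR}$ on $Q_R$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,\frac13)$ with $4(1+\gamma)^d|\Omega+B_{3\gamma}|\le1-2\rho$. Put $\ell=2(1+\gamma)R$ and $F_R=\ell^{-1}\ZZ^d\cap(\Omega+B_{2\gamma})$. For large $R$, comparing volumes gives $\#F_R\le\ell^d|\Omega+B_{3\gamma}|$, as required.

Let $\chi$ be the convolution of the indicator of $[-\ell/2,\ell/2]^d$ with $R^{-d/2}e^{-\pi|x|^2/R}$. Its translates by $\ell\ZZ^d$ sum to $1$. So the periodic function $f^\sharp=\sum_{k\in\ZZ^d}(\chi f)(\cdot+\ell k)$ satisfies $|f^\sharp|\le1$, and on $Q_R$ we have $|f-f^\sharp|\le2(1-\chi)\le Ce^{-c'R}$.

The Fourier coefficient of $f^\sharp$ at $\omega\in\ell^{-1}\ZZ^d$ is $\ell^{-d}\widehat{\chi f}(\omega)$. Fix $\psi\in C_c^\infty(\Omega+B_\gamma)$ equal to $1$ near $\Omega$. Then $\widehat{\chi f}(\omega)$ is the value of the distribution $\widehat f$ on the test function $\psi(\cdot)\widehat\chi(\omega-\cdot)$. Since $|f|\le1$, it is bounded by a constant times the $C^{2d}$ norm of that function. Now $\widehat\chi(\xi)$ is $e^{-\pi R|\xi|^2}$ times the transform of the cube. Hence, if $u=\operatorname{dist}(\omega,\Omega)\ge2\gamma$,
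\[ |\widehat{\chi f}(\omega)|\le CR^C(1+u)^Ce^{-\pi Ru^2/4}. \]
The coefficients outside $F_R$ therefore have absolute sum at most $Ce^{-c''R}$. Deleting them gives $\tilde f$.
\end{proof}

Let $\mathcal H_R$ be the set of functions $|p|^2-|q|^2$, where $p,q$ are trigonometric polynomials with frequencies in $F_R$. It is translation invariant. Fix an integer $A\ge(d+3)/\rho$ and put $N=R^A$. We call $x$ a \textbf{near zero} of $h\in\mathcal H_R$ if
\begin{equation}\label{E:near}
N|\partial^\alpha h(x)|<|\partial_i\partial^\alpha h(x)|
\end{equation}
for some direction $i$ and some multi-index with $|\alpha|<R$.

\begin{lemma}\label{L:prob}
Let the points $\lambda_n$ be independent and uniformly distributed in $n+[0,\frac12]^d$. Consider the event that some $h\in\mathcal H_R$ has near zeros at $(1-\rho)M$ or more of the $M$ points attached to the cells of $Q_R$. For large $R$ its probability is at most $4^{-M}$.
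\end{lemma}

\begin{proof}
Fix $M'=\lceil(1-\rho)M\rceil$ of the indices $n$, and a pair $(\alpha_n,i_n)$ for each of them. There are at most $(2dR^d)^M$ such choices. Write the $i_n$-th coordinate of $\lambda_n-n$ as $(j_n+u_n)/(2N)$, with $j_n$ an integer and $u_n\in[0,1)$, and condition on everything except the $j_n$. The chosen points are still independent, and each is uniform on $N$ \textit{candidates}, spaced $1/(2N)$ apart along a line. Let $Y_n(h)$ be the set of candidates at which~\eqref{E:near} holds for $(\alpha_n,i_n)$.

We first show that $\#Y_n(h)\le CR^2$. On the line in question, with coordinate $t$,
\[ \partial^{\alpha_n}h=w^{-k}P(w),\qquad w=e^{2\pi it/\ell}, \]
where $P$ is a polynomial of degree at most $2k$ and $k\le CR$. If $P\equiv0$, then $Y_n(h)$ is empty. Otherwise let $w_j$ be the roots of $P$. At a point of $Y_n(h)$, either $w$ is a root or
\[ N<\frac{2\pi}{\ell}\Big(k+\sum_j\frac1{|w-w_j|}\Big). \]
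For large $R$ we have $N\ge4\pi k/\ell$, so $w$ is within $8\pi k/(\ell N)$ of a root. Candidates which are $j$ steps apart give values of $w$ at distance at least $2j/(\ell N)$. Each root therefore accounts for at most $8\pi k+1$ candidates, and the bound follows.

Next we count the possible tuples $(Y_n(h))_n$. The function $h$ is quadratic in $s=4\,\#F_R\le(1-2\rho)M$ real parameters. After squaring,~\eqref{E:near} at a given candidate says that a polynomial of degree at most $4$ in these parameters is positive. There are $M'N$ such polynomials. Pick one parameter value for each tuple that occurs, and subtract a sufficiently small positive constant from all the polynomials. Then the tuples give distinct sign patterns without zeros. By Theorem~\ref{T:warren} and the inequality $(M/s)^s\le e^M$, their number is at most
\[ (16eMN/s)^s\le C^MN^{(1-2\rho)M}. \]

For a fixed tuple, the probability that $\lambda_n\in Y_n$ for all chosen $n$ is at most $(CR^2/N)^{M'}$. So the total probability is at most
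\[ (2dR^d)^M\,C^MN^{(1-2\rho)M}\Big(\frac{CR^2}{N}\Big)^{M'}\le\big(C'R^{d+2}N^{-\rho}\big)^M\le\Big(\frac{C'}R\Big)^M. \qedhere\]
\end{proof}

We now choose $\Lambda$. List as $\Omega_1,\Omega_2,\dots$ the finite unions of closed rational cubes which have measure less than $\frac14$, and make the choices above for each of them. For $z\in\ZZ^d$, let $\mathcal E(j,R,z)$ be the event of Lemma~\ref{L:prob} for $\Omega_j$ and the cube $z+Q_R$. We use these events for $R\ge R(j)$, where $R(j)$ is so large that the two lemmas apply and
\[ \sum_j\sum_{R\ge R(j)}(2R)^d\,2^{-(2R)^d}\le\frac12. \]
Give an event depending on $M$ points the weight $x=2^{-M}$. The events involving any one point have total weight at most $\frac12$, so the product of their factors $1-x$ is at least $\frac12$. As $4^{-M}=2^{-M}\cdot2^{-M}$, Theorem~\ref{T:lll} shows that any finite collection of these events can be avoided. The events are open subsets of the compact space $\prod_n(n+[0,\frac12]^d)$, because~\eqref{E:near} is strict. Hence some $\Lambda$ avoids them all. We fix this $\Lambda$.

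\begin{lemma}\label{L:small}
Let $\Omega=\Omega_j$. There is $\eta>0$ such that the following holds for all large $R$ and all $z\in\ZZ^d$. Suppose $f,g\in\BB_\Omega$ are bounded by $1$, and $h=|f|^2-|g|^2$ satisfies $|h|\le e^{-R}$ on $\Lambda$. Then $|h|\le e^{-\eta R}$ on at least $\rho M$ cells of $z+Q_R$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:approx} on $z+Q_R$ and put $\tilde h=|\tilde f|^2-|\tilde g|^2\in\mathcal H_R$. On this cube $|h-\tilde h|\le6e^{-cR}$. By Bernstein's inequality, $|\partial^\alpha\tilde h|\le4C^{|\alpha|}$ everywhere. In at least $\rho M$ cells the point $\lambda_n$ is not a near zero of $\tilde h$, and there, by induction on $|\alpha|$,
\[ |\partial^\alpha\tilde h(\lambda_n)|\le N^{|\alpha|}|\tilde h(\lambda_n)|\le7N^{|\alpha|}e^{-cR},\qquad|\alpha|\le R. \]
Take $k=\lfloor cR/(2A\log R)\rfloor$, so that $N^k\le e^{cR/2}$. Taylor's formula at $\lambda_n$ bounds $|\tilde h|$ on the whole cell by
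\[ 7e^de^{-cR/2}+\frac{4(Cd)^k}{k!}. \]
Since $\log k!\sim cR/(2A)$ and $k=o(R)$, we may take $\eta=c/(3A)$.
\end{proof}

The next lemma is a form of the classical logarithmic integral estimate.

\begin{lemma}\label{L:log}
Let $h$ have spectrum in $B_\sigma$ and $\|h\|_\infty\le1$. For $x_0\in\RR^d$ and $y>0$,
\[ \log|h(x_0)|\le2\pi\sigma y+c_d\,y\int_{|x-x_0|\ge y}\frac{\log|h(x)|}{|x-x_0|^{d+1}}\,dx, \]
where $c_d>0$ depends only on $d$.
\end{lemma}

\begin{proof}
We may assume $h(x_0)\ne0$. For a unit vector $\xi$, the function $u(t)=h(x_0+t\xi)$ is entire of exponential type at most $2\pi\sigma$ and is bounded on $\RR$. So it satisfies the Poisson inequality~\cite[Chapter 6]{Bo}
\[ \log|u(\zeta)|\le2\pi\sigma|\im\zeta|+\frac{|\im\zeta|}{\pi}\int_\RR\frac{\log|u(t)|}{|t-\zeta|^2}\,dt,\qquad\zeta\notin\RR. \]
The integrand is nonpositive, and $|t-\zeta|\le2|t|$ when $|t|\ge|\zeta|$. Averaging over $|\zeta|=y$ and using subharmonicity gives
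\[ \log|u(0)|\le2\pi\sigma y+\frac{y}{2\pi^2}\int_{|t|\ge y}\frac{\log|u(t)|}{t^2}\,dt. \]
Now average over $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
First let $f,g\in\BB_{\Omega_j}$ be bounded by $1$. Then $h=|f|^2-|g|^2$ is bounded by $1$ and has spectrum in a fixed ball $B_\sigma$. Choose an integer $q$ with $q^{-d}\le\rho/2$. Let $y$ be a large integer and put $R_i=2q^iy$ for $0\le i\le I$, where $I$ is chosen below. Suppose that $|h|\le e^{-R_I}$ on $\Lambda$.

Let $x_0$ lie in the cell $z+[0,1]^d$, so that $x_0+B_y\subset z+Q_{R_0}$. By Lemma~\ref{L:small}, for $1\le i\le I$ the shell $z+(Q_{R_i}\setminus Q_{R_{i-1}})$ contains a set of measure at least $\frac\rho2(2R_i)^d$ on which $\log|h|\le-\eta R_i$. On this shell $|x-x_0|\le2\sqrt d\,R_i$. So each shell contributes at most $-c_1$ to the integral in Lemma~\ref{L:log}, where $c_1>0$ depends only on $d,\rho,\eta$. Fix $I$ with $c_dc_1I\ge2\pi\sigma+1$. Then $|h(x_0)|\le e^{-y}$.

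Put $\theta=1/(2q^I)$. We have shown that $\sup_\Lambda|h|\le e^{-y/\theta}$ implies $\|h\|_\infty\le e^{-y}$, for all large integers $y$. By homogeneity, for all $f,g\in\BB_{\Omega_j}$,
\begin{equation}\label{E:sup}
\|h\|_\infty\le C\big(\sup\nolimits_\Lambda|h|\big)^\theta\big(\|f\|_\infty^2+\|g\|_\infty^2\big)^{1-\theta}.
\end{equation}

Now let $\Omega$ be any compact set with $|\Omega|<\frac14$, and let $f,g\in PW_\Omega$. Choose $j$ and $\varepsilon>0$ with $\Omega+B_\varepsilon\subset\Omega_j$. Let $p$ be a Schwartz function with spectrum in $B_\varepsilon$ and $p(0)=1$, and write $p_x=p(\cdot-x)$. The functions $p_xf$ and $p_xg$ lie in $PW_{\Omega_j}$, where the supremum norm is at most the $L^2$ norm. Applying~\eqref{E:sup} to them gives
\[ |h(x)|\le C\Big(\sum_{\lambda}|p(\lambda-x)|^2|h(\lambda)|\Big)^\theta\big(\|p_xf\|^2+\|p_xg\|^2\big)^{1-\theta}. \]
Integrate in $x$ and use H\"older's inequality to obtain~\eqref{E:holder}.
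\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(2)]
For $f,g$ in the unit ball, the Cauchy--Schwarz and Plancherel--P\'olya inequalities give $\sum_\lambda|h(\lambda)|\le C\||f|-|g|\|_{\ell^2(\Lambda)}$. Since $\int h=\|f\|^2-\|g\|^2$, inequality~\eqref{E:holder} implies stable norm retrieval. For a general compact $\Omega$ and $t^d>4|\Omega|$, apply this to $t^{-1}\Omega$. By dilation, the set $t^{-1}\Lambda$, of density $t^d$, does stable norm retrieval for $\Omega$.
\end{proof}

\begin{remark}
Let $\Omega$ be a ball. A lattice doing norm retrieval is a set of uniqueness for $PW_\Omega$. By Poisson summation, the translates of $\Omega$ by the dual lattice then form a packing. Sphere packings have density at most $2^{-(0.599+o(1))d}$~\cite{KL}, so the lattice has density at least $2^{(0.599+o(1))d}|\Omega|$. A suitably perturbed lattice succeeds at any density above $4|\Omega|$.
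\end{remark}

\section{Exact Densities on the Line}\label{s:exact}

The functions $e_a$ and $e_b$ have the same modulus. We perturb this pair to show that, below a certain density, norm retrieval forces a linear formula. Stability is not needed for this.

\begin{theorem}\label{T:linearize}
Let $\Omega\subset\RR$ be a bounded open set containing $(0,1)$ and a point $a\in(0,2)$. Put $\eta=\min(1,2-a)$ and $U=\Omega-(0,\eta)$. Suppose a separated set $\Lambda$ with $D^+(\Lambda)<2a$ does norm retrieval for $\Omega$. Then there are bounded real weights for which~\eqref{E:quad} holds for all $h\in L^1$ with spectrum in $U\cup(-U)$.
\end{theorem}

\begin{proof}
Choose $D^+(\Lambda)/2<s'<s<a$. By Theorem~\ref{T:interp} and the open mapping theorem, there are uniformly bounded functions $\psi_\lambda\in PW_{[-s',s']}$ with $\psi_\lambda(\mu)=\delta_{\lambda\mu}$ for $\lambda,\mu\in\Lambda$. Let $p$ be a real Schwartz function with $p(0)=1$ and spectrum in $[s'-s,s-s']$. The functions $\phi_\lambda=p(\cdot-\lambda)\re\psi_\lambda$ are real, bounded in $L^1$, have spectrum in $[-s,s]$, and satisfy $\phi_\lambda(\mu)=\delta_{\lambda\mu}$. Put $c_\lambda=\int\phi_\lambda$.

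Fix $b\in(0,\eta)$ and a compact set $E\subset\Omega$, which we are free to enlarge. Let $X$ be the space of $L^1$ functions with spectrum in $E$, viewed as a real Banach space. For $f,g\in X$ define
\[ H(f,g)=|e_a+f|^2-|e_b+g|^2=2\re(e_{-a}f-e_{-b}g)+|f|^2-|g|^2. \]
This is a smooth map from $X^2$ to the real $L^1$ functions with spectrum in a fixed interval. Hence
\[ \Phi(f,g)=H(f,g)|_\Lambda\in\ell^1(\Lambda;\RR),\qquad\Psi(f,g)=\int H(f,g) \]
are smooth, and both vanish at the origin.

We claim that $\Psi=0$ wherever $\Phi=0$. For small $\varepsilon$, the functions $p(\varepsilon x)(e_a+f)$ and $p(\varepsilon x)(e_b+g)$ belong to $PW_\Omega$, since $\Omega$ is open. If $\Phi(f,g)=0$, they have the same moduli on $\Lambda$. Norm retrieval gives $\int p(\varepsilon x)^2H(f,g)\,dx=0$, and we let $\varepsilon\to0$.

Let $V=\{2\re(e_{-a}f-e_{-b}g):f,g\in X\}$ be the range of the derivative of $H$ at the origin. Since $a-1<1-b$, the four intervals
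\[ (0,1)-a,\qquad a-(0,1),\qquad(0,1)-b,\qquad b-(0,1) \]
cover $[-s,s]$. A fixed smooth partition of unity splits any real $h\in L^1$ with spectrum in $[-s,s]$ as $h_1+h_2+h_3+h_4$, with spectra in fixed compact subsets of these intervals. Put
\[ f=\tfrac12e_a(h_1+\overline{h_2}),\qquad g=-\tfrac12e_b(h_3+\overline{h_4}). \]
After enlarging $E$ by a compact subset of $(0,1)$, we have $f,g\in X$ and $h=2\re(e_{-a}f-e_{-b}g)$. So $h\in V$, and $(f,g)$ is a bounded linear function of $h$. Taking $h=\sum y_\lambda\phi_\lambda$ with $y\in\ell^1$ shows that $D\Phi(0)$ has a bounded right inverse.

By the implicit function theorem, each vector in the kernel of $D\Phi(0)$ is tangent to a curve in $\Phi^{-1}(0)$. By the claim, $D\Psi(0)$ vanishes on that kernel. In other words, an element of $V$ which vanishes on $\Lambda$ has integral zero. Applying this to $h-\sum h(\lambda)\phi_\lambda$ gives~\eqref{E:quad} for every $h\in V$.

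Taking $f=0$, and using both $g$ and $ig$, we get~\eqref{E:quad} for $h=e_{-b}g$. The weights do not depend on $b$ or $E$. So~\eqref{E:quad} holds whenever the spectrum of $h$ lies in $\Omega-b$ for some $b\in(0,\eta)$. Complex conjugation and a partition of unity finish the proof.
\end{proof}

\begin{corollary}\label{C:exact}
Let $1<L<4$ and $\eta=\min(1,2-L/2)$. Let $\Omega\subset(0,L)$ be an open set which contains $(0,1)$ and $L/2$, and which meets $(x,x+\eta)$ for every $x\in[0,L)$. Then $\nu(\Omega)=L$.
\end{corollary}

\begin{proof}
The lattice $L^{-1}\ZZ$ gives a tight frame, so $\nu(\Omega)\le L$. Suppose a separated $\Lambda$ with $D^+(\Lambda)<L$ does norm retrieval. Apply Theorem~\ref{T:linearize} with $a=L/2$. Here $U\supset[0,L)$, so the conclusion contradicts Lemma~\ref{L:quad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(3)]
Choose $r<L<4$. We obtain a set as in Corollary~\ref{C:exact} by adding to $(0,1)$ finitely many arbitrarily short intervals, the last of which ends at $L$. Enlarging these intervals inside $(0,L)$, we can reach any measure in $(1,L]$. Choose the measure $L/r$ and take the closure, which does not change $PW_\Omega$.
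\end{proof}

\section{Classification of Norm Retrieval at the Landau Density}\label{s:class}

We now prove the counterpart, for exponentials, of the fact that $N$ vectors doing norm retrieval in $\RR^N$ are orthogonal~\cite[Corollary 5.5]{CGJT}. Together with Proposition~\ref{P:tight}, it gives Theorem~\ref{T:main}(1).

\begin{theorem}\label{T:gap}
Every separated set $\Lambda$ doing stable norm retrieval for $\Omega$ satisfies $D^-(\Lambda)\ge|\Omega|$. If $\Omega$ is not spectral, then $D^-(\Lambda)\ge|\Omega|+c(\Omega)$, where $c(\Omega)>0$ depends only on $\Omega$.
\end{theorem}

Fix such a set $\Lambda$ and put $m=D^-(\Lambda)-|\Omega|$. Taking $g=0$ and $\varepsilon=\frac12$ in Definition~\ref{D:nr} gives a lower frame bound, so
\[ 2a\|f\|^2\le\sum_{\lambda\in\Lambda}|f(\lambda)|^2\le b\|f\|^2,\qquad f\in PW_\Omega, \]
for some $a,b>0$. These constants depend on $\Lambda$ and must not enter the final estimates. For this reason we work with ranks.

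Choose cubes $Q_k$, of volume $v_k\to\infty$, so that the sets $\Gamma_k=\Lambda\cap Q_k$ satisfy $\#\Gamma_k/v_k\to D^-(\Lambda)$. We suppress the index $k$, and limits are taken as $k\to\infty$. For a norm bounded sequence $X$ of operators of rank $O(v)$, let $n(X,\varepsilon)$ be the number of singular values exceeding $\varepsilon$, and put
\[ r(X)=\sup_{\varepsilon>0}\,\limsup\frac{n(X,\varepsilon)}{v},\qquad [X]=\limsup\frac{\|X\|_{\HS}}{\sqrt v}. \]
By the usual inequalities for singular values, $r$ is subadditive, is unchanged by taking adjoints, and does not increase under multiplication by bounded sequences. Thus $r(X^{-1}-Y^{-1})\le r(X-Y)$ when the inverses are bounded. Also $[X]=0$ implies $r(X)=0$. Finally, from $\|X\|_{\HS}^2\le\|X\|^2n(X,\varepsilon)+\varepsilon^2\operatorname{rank}X$ we get
\begin{equation}\label{E:rank}
[X]^2\le r(X)\,\sup_k\|X_k\|^2.
\end{equation}

For a bounded measurable set $E$, let $P_E$ be the projection of $L^2(\RR^d)$ onto $PW_E$. Let $T_Ef$ and $T'_Ef$ be the restrictions of $P_Ef$ to $\Gamma$ and to $\Lambda\setminus\Gamma$. The first lemma is Landau's concentration argument~\cite{La}.

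\begin{lemma}\label{L:landau}
There are projections $\Pi\le P_E$ of rank $(|E|+o(1))v$ with
\[ [T_E(I-\Pi)]=[T'_E\Pi]=0. \]
In particular, $r(T_E)\le|E|$.
\end{lemma}

\begin{proof}
Let $\chi$ be multiplication by the indicator of $Q$. We have
\[ \|T'_E\chi\|_{\HS}^2=\int|K_E(z)|^2\,\#\{\lambda\in\Lambda\setminus Q:\lambda-z\in Q\}\,dz. \]
The count is $O(v)$ uniformly in $z$, and $o(v)$ for each $z$. By dominated convergence the integral is $o(v)$. In the same way, $\|T_E(I-\chi)\|_{\HS}^2$ and $\|(I-\chi)P_E\chi\|_{\HS}^2$ are $o(v)$.

The operator $A=P_E\chi P_E$ satisfies $0\le A\le I$, $\Tr A=|E|v$, and
\[ \Tr(A-A^2)=\|(I-\chi)P_E\chi\|_{\HS}^2=o(v). \]
Let $\Pi$ be its spectral projection for $(\frac12,1]$. Then $\Tr|A-\Pi|\le2\Tr(A-A^2)$. This gives the rank of $\Pi$ and shows that $\|A-\Pi\|_{\HS}^2=o(v)$. It remains to note that $T_E(I-A)=T_E(I-\chi)P_E$ and $T'_EA=T'_E\chi P_E$.
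\end{proof}

From now on $T=T_\Omega$, $T'=T'_\Omega$, and $\Pi$ is the projection belonging to $\Omega$. Let
\[ G=TT^*=\big(K(\lambda-\mu)\big)_{\lambda,\mu\in\Gamma} \]
be the Gram matrix. The next lemma is an approximate form of the partition criterion of~\cite{HF} and~\cite[Theorem 5.2]{CGJT}. We write $1_S$ for the coordinate projection onto $S\subset\Gamma$.

\begin{lemma}\label{L:corner}
We have $m\ge0$, and $G$ has at most $(m+o(1))v$ eigenvalues below $a$. For any sequence of subsets $S\subset\Gamma$,
\[ r(1_S\,G\,1_{\Gamma\setminus S})\le m. \]
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,\frac12)$ and take $\delta\le\sqrt a$ as in Definition~\ref{D:nr}. Since $[T'\Pi]=0$, the range of $\Pi$ has a subspace $Z$ of codimension $o(v)$ on which $\|T'f\|\le\delta\|f\|$. On $Z$ we have $\|Tf\|^2\ge a\|f\|^2$. So $G$ has at least $\dim Z=(|\Omega|+o(1))v$ eigenvalues in $[a,\infty)$, which proves the first two assertions.

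Let $Z_1$ and $Z_2$ consist of the functions in $Z$ vanishing on $S$ and on $\Gamma\setminus S$, respectively. Take unit vectors $f_i\in Z_i$. The moduli of $(f_1+f_2)/2$ and $(f_1-f_2)/2$ agree on $\Gamma$, and differ by at most $|f_2|$ elsewhere. Stable norm retrieval gives $|\re\langle f_1,f_2\rangle|\le\varepsilon$. Rotating $f_2$, we get $|\langle f_1,f_2\rangle|\le\varepsilon$.

Hence the sum $Z_0=Z_1+Z_2$ is direct, and $\dim Z_0\ge2\dim Z-\#\Gamma$. Let $P_i$ be the projection onto $Z_i$. Then $\Pi-P_0$ has rank at most $(m+o(1))v$. The addition map $\Theta:Z_1\oplus Z_2\to Z_0$ is invertible with $\|\Theta^*\Theta-I\|\le\varepsilon$, and $\Theta\Theta^*=P_1+P_2$ on $Z_0$. Therefore $\|P_0-P_1-P_2\|\le\varepsilon$. Since $1_STP_1=0$ and $P_2T^*1_{\Gamma\setminus S}=0$,
\[ \|1_S\,TP_0T^*\,1_{\Gamma\setminus S}\|\le b\varepsilon. \]
Now $G=TP_0T^*+T(\Pi-P_0)T^*+T(I-\Pi)T^*$, and the last term has $r=0$. It follows that $n(1_SG1_{\Gamma\setminus S},2b\varepsilon)\le(m+o(1))v$. Let $\varepsilon\to0$.
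\end{proof}

Next we rescale the frame so that it is nearly orthonormal on average. Finding a scaling by minimizing a log-determinant is an idea familiar from the work of Barthe~\cite{Ba}.

\begin{lemma}\label{L:weights}
There is a bounded sequence of positive diagonal matrices $W$ such that $Y=(I+WGW)^{-1}$ satisfies $[Y-\frac12I]^2\le6m$.
\end{lemma}

\begin{proof}
Form $G_1$ from $G$ by raising every eigenvalue below $a$ to $a$. Then $r(G_1-G)\le m$. The function
\[ (s_\lambda)\longmapsto\log\det\big(G_1+\diag(e^{s_\lambda})\big)-\frac12\sum_\lambda s_\lambda \]
on $\RR^\Gamma$ is at least $\sum\log(ae^{-s_\lambda/2}+e^{s_\lambda/2})$, so it has a minimum. At a minimizer, put $W=\diag(e^{-s_\lambda/2})$ and $Y_1=(I+WG_1W)^{-1}$. The vanishing of the gradient says that every diagonal entry of $Y_1$ is $\frac12$. Since $Y_1\le(I+aW^2)^{-1}$, we get $W^2\le a^{-1}I$.

Let $U$ be any sequence of diagonal matrices with entries $\pm1$. By Lemma~\ref{L:corner}, $r(G-UGU)\le2m$, and so $r(G_1-UG_1U)\le4m$. Since $U$ commutes with $W$, also $r(Y_1-UY_1U)\le4m$. This difference has norm at most $1$, so~\eqref{E:rank} gives $[Y_1-UY_1U]^2\le4m$.

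The average of $\|Y_1-UY_1U\|_{\HS}^2$ over all choices of signs is $2\|Y_1-\frac12I\|_{\HS}^2$. Choosing signs which attain at least the average, we find $[Y_1-\frac12I]^2\le2m$. Finally $[Y-Y_1]^2\le m$ by~\eqref{E:rank}, and $(1+\sqrt2)^2\le6$.
\end{proof}

This scaling shows that when $m$ is small, $\Lambda$ cannot place many of its points in rare dense clusters.

\begin{lemma}\label{L:cluster}
There is a function $\tau$, depending only on $\Omega$, with $\tau(R)\to0$ as $R\to\infty$, such that for all $R>0$ and all sequences of subsets $S\subset\Gamma$,
\[ \limsup\frac{\#S}{v}\le24m+\tau(R)+|\Omega|\limsup\frac{|S+B_R|}{v}. \]
\end{lemma}

\begin{proof}
Let $J=YWT:L^2(\RR^d)\to\ell^2(\Gamma)$, with kernel $J(\lambda,x)$. Then
\[ JJ^*=Y-Y^2=\tfrac14I-(Y-\tfrac12I)^2. \]
In particular $\|J\|\le\frac12$. Since $J=JP_\Omega$, the vector $J(\cdot,x)$ is the image of $K(\cdot-x)$ under $J$. These facts give
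\begin{equation}\label{E:mass}
\sum_{\lambda\in\Gamma}|J(\lambda,x)|^2\le\frac{|\Omega|}4,\qquad
\sum_{\lambda\in S}\int|J(\lambda,x)|^2dx\ge\frac{\#S}4-\|Y-\tfrac12I\|_{\HS}^2.
\end{equation}

Let $M_t$ denote multiplication by $e_t$, both on $L^2(\RR^d)$ and on $\ell^2(\Gamma)$. Then $M_tTM_t^*=T_{\Omega+t}$. By Lemma~\ref{L:landau},
\[ r(T-T_{\Omega+t})\le\sigma(t):=|\Omega\,\triangle\,(\Omega+t)|. \]
As $M_t$ commutes with $W$, the operator $M_tJM_t^*$ is obtained from $J=(I+WTT^*W)^{-1}WT$ by replacing the three occurrences of $T$ with $T_{\Omega+t}$. So $r(J-M_tJM_t^*)\le3\sigma(t)$. This difference has norm at most $1$, and~\eqref{E:rank} yields
\[ \limsup\frac1v\sum_{\lambda\in\Gamma}\int|J(\lambda,x)|^2\,|1-e_t(\lambda-x)|^2dx\le3\sigma(t). \]

The expressions under the upper limit are bounded uniformly in $k$ and $t$. By Fatou's lemma we may therefore integrate the inequality against $R^de^{-\pi R^2|t|^2}dt$. The resulting mean of $|1-e_t(z)|^2$ is $2-2e^{-\pi|z|^2/R^2}$, which is at least $1$ for $|z|\ge R$. Thus
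\[ \limsup\frac1v\sum_{\lambda\in\Gamma}\int_{|x-\lambda|\ge R}|J(\lambda,x)|^2dx\le\frac{\tau(R)}4, \]
where $\tau(R)=12\int\sigma(t)R^de^{-\pi R^2|t|^2}dt$. We have $\tau(R)\to0$, because $\sigma$ is bounded and $\sigma(t)\to0$ as $t\to0$.

By the first inequality of~\eqref{E:mass}, the pairs with $\lambda\in S$ and $|x-\lambda|<R$ carry mass at most $|\Omega||S+B_R|/4$. Comparing with the second inequality proves the lemma.
\end{proof}

\begin{lemma}\label{L:pairs}
For $\eta>0$, let $S_\eta$ be the set of $\lambda\in\Gamma$ such that $|K(\lambda-\mu)|>\eta$ for some $\mu\in\Gamma\setminus\{\lambda\}$. There is $m_0>0$, depending only on $\Omega$ and $\eta$, such that $m<m_0$ implies $\limsup\#S_\eta/v<\eta$.
\end{lemma}

\begin{proof}
Choose $L\ge1$ with $|K(x)|\le\eta$ for $|x|>L$. Let $\lambda_1,\dots,\lambda_N$ be a maximal $3L$-separated subset of $S_\eta$, and choose a partner $\mu_i$ for each $\lambda_i$. Since $|\lambda_i-\mu_i|\le L$, the $\mu_i$ are $L$-separated and none of them is a $\lambda_j$. By Lemma~\ref{L:corner}, the matrix $X=(K(\lambda_i-\mu_j))$ has $r(X)\le m$. Its norm is at most the Bessel bound $b_1$ for $1$-separated sets, which depends only on $\Omega$. Its diagonal entries exceed $\eta$ in modulus, so~\eqref{E:rank} gives
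\[ \limsup N/v\le b_1^2m/\eta^2. \]
The set $S_\eta+B_R$ is covered by $N$ balls of radius $3L+R$. By Lemma~\ref{L:cluster},
\[ \limsup\frac{\#S_\eta}v\le\tau(R)+m\big(24+|\Omega|\,b_1^2\eta^{-2}|B_{3L+R}|\big). \]
Choose $R$ with $\tau(R)<\eta/2$, and then choose $m_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:gap}]
The first assertion is in Lemma~\ref{L:corner}. Suppose there are sets doing stable norm retrieval for $\Omega$ with $m$ arbitrarily small. We show that $\Omega$ is spectral.

Let $0<\eta\le|\Omega|/2$. By Lemma~\ref{L:pairs}, there are arbitrarily large cubes $Q$ containing at least $(|\Omega|-\eta)|Q|$ points with $|K(\lambda-\mu)|\le\eta$ for all distinct pairs. Since $K$ is continuous and $K(0)=|\Omega|$, these points are $s$-separated, where $s>0$ depends only on $\Omega$. Fix a positive integer $\ell$. By averaging, if $Q$ is large then some cube of side $\ell$ contains at least $(|\Omega|-2\eta)\ell^d$ of the points. Translate that cube to $[0,\ell]^d$ and let $\eta\to0$. By compactness we obtain an $s$-separated set $\Sigma_\ell\subset[0,\ell]^d$ with
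\[ \#\Sigma_\ell\ge|\Omega|\ell^d,\qquad K(\lambda-\mu)=0\ \text{ for distinct }\lambda,\mu\in\Sigma_\ell. \]

By Bessel's inequality,
\[ h_\ell(x)=|\Omega|^2-\sum_{\lambda\in\Sigma_\ell}|K(x-\lambda)|^2\ge0. \]
As in the proof of Lemma~\ref{L:landau}, the sum has integral $o(\ell^d)$ outside $[0,\ell]^d$. Hence
\[ \int_{[0,\ell]^d}h_\ell=|\Omega|^2\ell^d-|\Omega|\,\#\Sigma_\ell+o(\ell^d)\le o(\ell^d). \]
So there are unit cubes on which the integral of $h_\ell$ tends to zero. Translate these to $[0,1]^d$, and pass to a subsequence along which the translated sets converge locally to a set $\Sigma$. The system $\{K(\cdot-\lambda)\}_{\lambda\in\Sigma}$ is orthogonal. For all $s$-separated sets we have the uniform tail bound
\[ \sum_{|\lambda|>R}\int_{[0,1]^d}|K(x-\lambda)|^2dx\le C(d,s)\int_{|z|>R-\sqrt d}|K(z)|^2dz. \]
We may therefore pass to the limit in the integral. With Bessel's inequality this gives
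\[ \sum_{\lambda\in\Sigma}|K(x-\lambda)|^2=|\Omega|^2\quad\text{for almost every }x\in[0,1]^d. \]
For such $x$, the kernel $K(\cdot-x)$ lies in the closed span of the system. A function in $PW_\Omega$ orthogonal to the system thus vanishes almost everywhere on $[0,1]^d$, and being real analytic it is zero. So the system is an orthogonal basis.
\end{proof}

Lev and Matolcsi~\cite{LM} completed the proof that a convex body is spectral if and only if it tiles $\RR^d$ by translations. Combining this with Theorem~\ref{T:main} gives a geometric classification.

\begin{corollary}
A convex body $\Omega\subset\RR^d$ satisfies $\nu(\Omega)=|\Omega|$ if and only if it tiles $\RR^d$ by translations. Every other convex body, such as a ball or a simplex in dimension $d\ge2$, satisfies $|\Omega|<\nu(\Omega)\le4|\Omega|$.
\end{corollary}

\begin{remark}
Our lower bounds allow any modulus of continuity, while our upper bounds provide a H\"older one. So Theorem~\ref{T:main} remains true if H\"older stability is required in Definition~\ref{D:nr}. We have proved that the constant $4$ is sharp only for $d=1$. We do not know whether the ratio $4$ is attained, the best constant for a fixed $d\ge2$, or the value of $\nu$ for a disc.
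\end{remark}

\end{document}
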